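# Uniform jump bounds for self-adaptive string-averaged schemes for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive string-averaged scheme is known to converge for every consistent multiple-sets split feasibility problem in Euclidean spaces. We bound how often its iterates can move by a distance λ, without any regularity assumption on the convex sets. We modify the numerator of the regularized step size, in a way that changes nothing when the strings in the image space have length one. In dimension n, the iterates then make O(nδ²/λ²) such jumps during the whole run, where δ is the initial distance to the solution set. The constant depends on neither the sets nor the dimensions. In Hilbert spaces, each coordinate makes O(δ²/λ²) jumps. The unmodified step size obeys the same bounds if there is one set in the domain, or if the steps stay between two positive constants. The order nδ²/λ² is attained with one set in each space. An example in ℝ³ shows that the unmodified step size admits no uniform bound in general.

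**Keywords:** multiple-sets split feasibility problem, string averaging, self-adaptive step size, jump inequality, Fejér monotonicity.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$ be closed convex sets. The multiple-sets split feasibility problem (MSSFP) asks for a point of

$$\Gamma=\Big\{p\in\bigcap_{i=1}^N C_i:\ Ap\in\bigcap_{j=1}^M Q_j\Big\}.\tag{1.1}$$

It originates in the work of Censor and Elfving [2] and of Censor et al. [3] on inverse problems. We always suppose that $\Gamma\ne\emptyset$.

For $N=M=1$, the basic method is Byrne's CQ iteration [4], for which López et al. [5] gave a step size that does not involve $\|A\|$. String averaging was introduced in [6], and strings that change during the iteration were studied in [7], [8]. The paper [1] considers the scheme

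$$x^{k+1}=P_1\big(x^k-\gamma_kA^*(I-P_2)Ax^k\big),\tag{1.2}$$

where $P_1,P_2$ are averages of products of projections and $\gamma_k$ is self-adaptive. Its main result, [1, Theorem 3.1], states that $x^k$ converges to a solution when both spaces are finite-dimensional. It gives no estimate.

Three kinds of quantitative results are known for the iterates of related methods.

- Rates of convergence hold under regularity assumptions [9], [10], or for polynomial constraints [11], whose optimal error bound is found in [12]. These estimates depend on the sets.
- Alternating projections and proximal gradient methods with short steps generate self-contracted sequences [13]. In $\mathbb R^n$, bounded sequences of this kind have finite length, with a constant depending on $n$ [14]. Theorem 4.1 below shows that self-adaptive steps admit no such uniform bound on the length.
- Fejér monotone sequences in compact sets have rates of metastability [15], which locate one long interval on which the sequence hardly moves. These rates involve a covering number, which is exponential in $n$ for a ball. They do not bound the total number of oscillations; see [16] for this distinction.

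Here we bound that total number. Let $\mathcal N_\lambda$ count the non-overlapping time intervals, of any lengths, across which a sequence moves by at least $\lambda$. Put $\delta=\operatorname{dist}(x^1,\Gamma)$. Theorem 3.1 extends the convergence theorem of [1] to Hilbert spaces, with weak convergence, and to changing strings. Its main assertion is

$$\mathcal N_\lambda(Bx^k)\le \Theta\,\|B\|_{HS}^2\,\frac{\delta^2}{\lambda^2}\quad\text{for every Hilbert–Schmidt operator }B,\tag{1.3}$$

with an explicit $\Theta$ that does not depend on the sets or the spaces.

We prove (1.3) for all data and parameters allowed in [1, Theorem 3.1], after one change in the numerator of the regularized step size. No change is needed if the strings in $H_2$ have length one and the step is regularized, if $N=1$, or if the steps stay between two positive constants. Theorem 4.2 shows that some change is necessary in general.

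For $H_1=\mathbb R^n$ and $B=I$, the bound is $\Theta n\delta^2/\lambda^2$. Theorem 4.1 shows that for $N=M=1$ this order is optimal in $n$ and $\lambda$ simultaneously.

Jump inequalities are classical for martingales and ergodic averages [17]. To our knowledge, (1.3) is new even for the self-adaptive CQ method with one set in each space.

## 2. Preliminaries

**Definition 2.1.** For a finite or infinite sequence $(z^k)$ and $\lambda>0$, let $\mathcal N_\lambda(z^k)$ be the supremum of all $\nu$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_\nu<t_\nu\quad\text{with}\quad\|z^{t_a}-z^{s_a}\|\ge\lambda\ \ (1\le a\le\nu).$$

We call the pairs $(s_a,t_a)$ a *family of λ-jumps*.

For a bounded operator $B$ from $H_1$ to a Hilbert space, $\|B\|_{HS}^2=\sum_e\|B^*e\|^2$, where $e$ runs over an orthonormal basis of the target. Always $\|B\|\le\|B\|_{HS}$. The functional $\langle\cdot,v\rangle$ has Hilbert–Schmidt norm $\|v\|$, and the identity of $\mathbb R^n$ has Hilbert–Schmidt norm $\sqrt n$.

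The metric projection $P_Dy$ onto a nonempty closed convex set $D$ is the point of $D$ characterized by $\langle y-P_Dy,\,z-P_Dy\rangle\le0$ for all $z\in D$.

**Lemma 2.1** [18, Theorem 5.5]. *Suppose that $\|x^{k+1}-p\|\le\|x^k-p\|$ for all $k$ and all $p\in\Gamma$, and that every weak sequential cluster point of $(x^k)$ lies in $\Gamma$. Then $(x^k)$ converges weakly to a point of $\Gamma$.*

**Lemma 2.2** (Selberg's inequality; see [19]). *Let $d_1,\dots,d_\nu$ be nonzero vectors and $m_a=\sum_b|\langle d_a,d_b\rangle|$. Then $\sum_a\langle d_a,v\rangle^2/m_a\le\|v\|^2$ for every $v$.*

*Proof.* We have $0\le\|v-\sum c_ad_a\|^2\le\|v\|^2-2\sum c_a\langle d_a,v\rangle+\sum c_a^2m_a$. Take $c_a=\langle d_a,v\rangle/m_a$. ∎

For a product $T=P_{D_r}\cdots P_{D_1}$ and a point $y$, put

$$y_0=y,\qquad y_i=P_{D_i}y_{i-1},\qquad \sigma_T(y)=\sum_{i=1}^r\|y_{i-1}-y_i\|^2.$$

**Lemma 2.3.** *If $r\le\ell$, then for all $y,u$ and $i$,*

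$$\|y-Ty\|^2\le\ell\sigma_T(y),\qquad\operatorname{dist}(y,D_i)^2\le\ell\sigma_T(y),\tag{2.1}$$

$$\|Ty-u\|^2\le\|y-u\|^2-\tfrac34\sigma_T(y)+4\ell\max_i\operatorname{dist}(u,D_i)^2.\tag{2.2}$$

*Proof.* The Cauchy–Schwarz inequality gives $\|y-y_i\|^2\le\ell\sigma_T(y)$, and hence (2.1). Put $d=y_{i-1}-y_i$. Since $\langle d,y_i-P_{D_i}u\rangle\ge0$,

$$\|y_i-u\|^2-\|y_{i-1}-u\|^2=-\|d\|^2-2\langle d,y_i-u\rangle\le-\|d\|^2+2\|d\|\operatorname{dist}(u,D_i).$$

The right side is at most $-\frac34\|d\|^2+4\operatorname{dist}(u,D_i)^2$. Summing over $i$ gives (2.2). ∎

## 3. Main result

A *string* is a finite list of indices, and its operator is the product of the corresponding projections. At iteration $k$, choose finitely many string operators $T^1_{k,t}$ for the sets $C_i$ and $T^2_{k,h}$ for the sets $Q_j$. Choose positive weights $\beta_{k,t}$ and $\eta_{k,h}$, each family summing to one. Put

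$$P_{1,k}=\sum_t\beta_{k,t}T^1_{k,t},\qquad P_{2,k}=\sum_h\eta_{k,h}T^2_{k,h}.$$

**Algorithmic scheme.**

*Step 0.* Choose $x^1\in H_1$ and one of the two rules in (3.1). Set $k=1$.

*Step 1.* Compute

$$g_k=A^*(I-P_{2,k})Ax^k,\qquad q_k=\tfrac12\sum_h\eta_{k,h}\|(I-T^2_{k,h})Ax^k\|^2,\qquad\sigma_k=\sum_h\eta_{k,h}\,\sigma_{T^2_{k,h}}(Ax^k).$$

If $g_k=0$, put $\gamma_k=0$. Otherwise put

$$\gamma_k=\frac{\rho_k\,q_k}{(\|g_k\|+\varepsilon_k)^2}\ \ \text{(original rule)}\qquad\text{or}\qquad\gamma_k=\frac{\rho_k\,(2q_k+\sigma_k)/4}{(\|g_k\|+\varepsilon_k)^2}\ \ \text{(modified rule)}.\tag{3.1}$$

*Step 2.* Put $x^{k+1}=P_{1,k}(x^k-\gamma_kg_k)$, increase $k$ by one, and return to Step 1.

We impose the following conditions.

- **(s)** All strings have length at most $\ell$. At each iteration, every $C_i$ and every $Q_j$ occurs in a string of weight at least $\omega>0$.
- **(ρ)** $0<\underline\rho\le\rho_k\le2$.
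- **(ε)** $0\le\varepsilon_k\le\bar\varepsilon<\infty$.

The scheme of [1] is the original rule with fixed strings and $\sup\rho_k<2$. It appears there with $\inf\varepsilon_k>0$ (the *regularized* step) and also without $\varepsilon_k$.

The modified rule needs no additional projections. The use of the intermediate displacements along a string comes from extrapolated methods [20], [10]. If all strings in $H_2$ have length one, then $\sigma_k=2q_k$ and the two rules coincide.

We need three lemmas. The first concerns sequences that are self-contracted up to summable errors. It rests on the observation that their increments are almost orthogonal on average.

**Lemma 3.1.** *Let $y_1,\dots,y_L\in H_1$ and $e_l\ge0$ satisfy*

$$\|y_{l+1}-y_m\|^2\le\|y_l-y_m\|^2+e_l\qquad(l<m\le L).$$

*Put $D=\max_m\|y_1-y_m\|$ and $S=\sum_le_l$. Then, for every Hilbert–Schmidt operator $B$,*

$$\lambda^2\mathcal N_\lambda(By_l)\le2(D^2+2S)\|B\|_{HS}^2.$$

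*Proof.* Consider $\varphi_m(l)=\|y_l-y_m\|^2$ for $1\le l\le m$. It starts at a value at most $D^2$ and ends at $0$, and its positive increments sum to at most $S$. Its total variation is therefore at most $V=D^2+2S$.

Take a family of $\nu\ge1$ λ-jumps $(s_a,t_a)$ of $(By_l)$, and put $d_a=y_{t_a}-y_{s_a}$. For $a<b$,

$$2\langle d_a,d_b\rangle=[\varphi_{s_b}(t_a)-\varphi_{s_b}(s_a)]-[\varphi_{t_b}(t_a)-\varphi_{t_b}(s_a)].$$

Also $\|d_b\|^2=\varphi_{t_b}(s_b)-\varphi_{t_b}(t_b)$. Since the intervals do not overlap,

$$\|d_b\|^2+2\sum_{a<b}|\langle d_a,d_b\rangle|\le2V.$$

Summing over $b$ gives $\sum_am_a\le2V\nu$, with $m_a$ as in Lemma 2.2. Apply that lemma to $v=B^*e$ and sum over an orthonormal basis. With the Cauchy–Schwarz inequality, this yields

$$\|B\|_{HS}^2\ge\sum_a\frac{\|Bd_a\|^2}{m_a}\ge\frac{\lambda^2\nu^2}{\sum_am_a}\ge\frac{\lambda^2\nu}{2V}.\qquad∎$$

The residuals of our scheme need not decrease, so Lemma 3.1 does not apply to the whole orbit. The next lemma arranges the orbit into a tree of subsequences to which it does apply.

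**Lemma 3.2.** *Let $(x^k)\subset H_1$ and numbers $w_k,F_k\ge0$ satisfy*

$$\|x^{k+1}-x^j\|^2\le\|x^k-x^j\|^2+w_kF_j\qquad\text{for all }j,k\ge1.\tag{3.2}$$

*Suppose that $D=\sup_k\|x^k-x^1\|$ and $E=\sum_kw_kF_k$ are finite. Then, for every Hilbert–Schmidt operator $B$,*

$$\lambda^2\mathcal N_\lambda(Bx^k)\le(8D^2+324E)\|B\|_{HS}^2.$$

*Proof.* We may assume $\|B\|_{HS}=1$ and consider only $x^1,\dots,x^K$, with $K$ arbitrary. Fix $\xi>0$ and replace each $F_j$ by the least integer power of $2$ that is at least $F_j+\xi$. This preserves (3.2), and the new values satisfy

$$E':=\sum_{k\le K}w_kF_k\le2E+2\xi\sum_{k\le K}w_k.$$

It suffices to prove the bound $8D^2+162E'$ and then let $\xi\to0$.

*The tree.* For $1\le i\le K$, let $i^+$ be the first $k\in(i,K]$ with $F_k\le F_i$, or $K+1$ if there is none. Add a root $0$ with $0^+=K+1$. Define the blocks $I_i=\{i,\dots,i^+-1\}$.

If $i\ge1$ and $j\in I_i\setminus\{i\}$, then $F_j>F_i$, and consequently $j^+\le i^+$. Thus $j\in I_i$ always implies $I_j\subset I_i$.

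The *children* of $i$ are those terms of $c_1=i+1$, $c_2=c_1^+$, $c_3=c_2^+,\dots$ that are less than $i^+$. Their blocks partition $I_i\setminus\{i\}$, and $F_{c_1}\ge F_{c_2}\ge\cdots$. Each of $1,\dots,K$ is a child of exactly one index.

For $i\ge1$ put $R_i^2=F_i\sum_{k\in I_i}w_k$, and let $W=\sum_{i=1}^KR_i^2$. Summing (3.2) with $j=i$ gives

$$\|x^t-x^i\|\le R_i\qquad(t\in I_i).\tag{3.3}$$

For fixed $k$, the numbers $F_i$ with $i\ge1$ and $k\in I_i$ are distinct powers of $2$, none exceeding $F_k$. Their sum is at most $2F_k$. Hence

$$W\le2E'.\tag{3.4}$$

*Jumps between children.* Let $c_l<c_m$ be children of $i$. Sum (3.2) with $j=c_m$ over $k\in I_{c_l}$ and use $F_{c_m}\le F_{c_l}$. This gives

$$\|x^{c_{l+1}}-x^{c_m}\|^2\le\|x^{c_l}-x^{c_m}\|^2+R_{c_l}^2.$$

Moreover, $\|x^{c_1}-x^{c_m}\|$ is at most $2R_i$ if $i\ge1$, and at most $D$ if $i=0$. So Lemma 3.1 applies to the children of each index. If $\nu_i$ denotes $\mathcal N_{\lambda/2}$ of the sequence $(Bx^{c_l})_l$ formed from the children of $i$, then

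$$\lambda^2\sum_{i=0}^K\nu_i\le8(D^2+4W+2W)=8D^2+48W.\tag{3.5}$$

*Arbitrary jumps.* Take a family of λ-jumps of $(Bx^k)_{k\le K}$. For a pair $(s,t)$ in it, let $i$ be the largest index less than $s$ with $t\in I_i$. Then $s\in I_c$ and $t\in I_{c'}$ for some children $c\le c'$ of $i$.

If $c=c'$, the maximality of $i$ forces $s=c$, and (3.3) gives $R_s\ge\lambda$. There are at most $W/\lambda^2$ such pairs.

If $c<c'$, then $s<c^+\le c'\le t$. The intervals $(s,t]$ are disjoint, so each of $c$ and $c'$ determines the pair. Hence at most $32W/\lambda^2$ of these pairs have $R_c\ge\lambda/4$ or $R_{c'}\ge\lambda/4$.

Each remaining pair satisfies $\|B(x^{c'}-x^c)\|\ge\lambda/2$, by (3.3). For fixed $i$, the corresponding pairs $(c,c')$ do not overlap, so there are at most $\nu_i$ of them.

By (3.5) and (3.4), the family has at most $(8D^2+81W)/\lambda^2\le(8D^2+162E')/\lambda^2$ members. ∎

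We now return to the scheme. Put

$$a(u)=\max_i\operatorname{dist}(u,C_i),\qquad b(u)=\max_j\operatorname{dist}(Au,Q_j),\qquad\delta=\operatorname{dist}(x^1,\Gamma).$$

**Lemma 3.3.** *Assume (s), (ρ) and (ε). With either rule, every $u\in H_1$ satisfies*

$$\|x^{k+1}-u\|^2\le\|x^k-u\|^2-\tfrac14\gamma_k\sigma_k+4\ell\big(a(u)^2+\gamma_kb(u)^2\big).\tag{3.6}$$

*Moreover,*

$$\sum_k\big(a(x^k)^2+\gamma_kb(x^k)^2\big)\le\frac{16\ell}{\omega}\,\delta^2,\tag{3.7}$$

$$b(x^k)^2\le\frac\ell\omega\sigma_k,\qquad\sigma_k\le3\delta\|g_k\|,\qquad\|g_k\|^2\le2\|A\|^2q_k,\qquad\|g_k\|\le2\|A\|^2\delta.\tag{3.8}$$

*Proof.* Apply (2.2) to the strings in $H_2$ at the points $Ax^k$ and $Au$. Expanding the left side and averaging over the strings gives

$$2\langle g_k,x^k-u\rangle\ge2q_k+\tfrac34\sigma_k-4\ell\,b(u)^2.\tag{3.9}$$

Since $\rho_k\le2$, both rules satisfy

$$\gamma_k\|g_k\|^2\le2q_k+\tfrac12\sigma_k.\tag{3.10}$$

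Hence $v^k=x^k-\gamma_kg_k$ satisfies

$$\|v^k-u\|^2\le\|x^k-u\|^2-\tfrac14\gamma_k\sigma_k+4\ell\gamma_kb(u)^2.$$

Put $\tau_k=\sum_t\beta_{k,t}\,\sigma_{T^1_{k,t}}(v^k)$. By (2.2) and the convexity of the squared norm,

$$\|x^{k+1}-u\|^2\le\|v^k-u\|^2-\tfrac34\tau_k+4\ell\,a(u)^2.$$

These two inequalities give (3.6). For $u=p:=P_\Gamma x^1$, they also give

$$\|x^k-p\|\le\delta,\qquad\sum_k(\tau_k+\gamma_k\sigma_k)\le4\delta^2.\tag{3.11}$$

By (2.1) and (s), we have $b(x^k)^2\le(\ell/\omega)\sigma_k$, $a(v^k)^2\le(\ell/\omega)\tau_k$ and $2q_k\le\ell\sigma_k$. By (3.10), $\|v^k-x^k\|^2\le\frac32\ell\gamma_k\sigma_k$. Since $a$ is 1-Lipschitz,

$$a(x^k)^2+\gamma_kb(x^k)^2\le\frac{2\ell}\omega\tau_k+3\ell\gamma_k\sigma_k+\frac\ell\omega\gamma_k\sigma_k\le\frac{4\ell}\omega(\tau_k+\gamma_k\sigma_k).$$

With (3.11), this proves (3.7).

The third inequality in (3.8) follows from the convexity of the squared norm. Finally, (3.9) with $u=p$ gives $2q_k+\frac34\sigma_k\le2\delta\|g_k\|$, which yields the second and fourth. ∎

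**Theorem 3.1.** *Let $\Gamma\ne\emptyset$, assume (s), (ρ) and (ε), and let $(x^k)$ be generated by the scheme.*

**(a)** *With either rule, $(x^k)$ converges weakly to a point of $\Gamma$.*

**(b)** *Suppose that one of the following holds.*

1. *The modified rule is used and $\varepsilon_k\ge\underline\varepsilon>0$ for all $k$. In this case put*
$$\Lambda=\frac{2(\ell+1)\,(2\|A\|^2\delta+\bar\varepsilon)^2}{\underline\rho\,\underline\varepsilon^2}.$$
2. *Either rule is used and $N=1$. In this case put $\Lambda=1$.*
3. *Either rule is used, and all nonzero steps $\gamma_k$ lie in an interval $[c,\Lambda c]$ with $c>0$ and $\Lambda\ge1$.*

*Then, for every Hilbert–Schmidt operator $B$ on $H_1$ and every $\lambda>0$,*

$$\mathcal N_\lambda(Bx^k)\le\Theta\,\|B\|_{HS}^2\,\frac{\delta^2}{\lambda^2},\qquad\Theta=10^5\,\frac{\Lambda\ell^4}{\omega^2}.\tag{3.12}$$

*Proof.* (a) Both numerators in (3.1) are at least $\rho_kq_k/2$. By (3.8), there is therefore a constant $c_0>0$ with $\gamma_k\ge c_0\sigma_k^2$ whenever $g_k\ne0$. If $g_k=0$, then $\sigma_k=0$. So (3.11) gives $\sigma_k\to0$, and hence $b(x^k)\to0$. By (3.7), also $a(x^k)\to0$.

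The functions $a$ and $b$ are convex and continuous, hence weakly lower semicontinuous. Every weak sequential cluster point therefore lies in $\Gamma$. By (3.6), Lemma 2.1 applies.

(b) In each case we verify (3.2). By (3.11), the orbit has diameter at most $2\delta$.

*Case 1.* Put $c=\underline\rho/\big(4(2\|A\|^2\delta+\bar\varepsilon)^2\big)$. From $\sigma_k\le2q_k+\sigma_k\le(\ell+1)\sigma_k$ and (3.8), we get

$$c\,\sigma_k\le\gamma_k\le\Lambda c\,\sigma_k\qquad\text{for all }k.$$

For $X,\sigma\ge0$ we have $\sigma\max\{X-\sigma/4,\,0\}\le X^2$. Therefore

$$\gamma_k\big(4\ell\,b(u)^2-\tfrac14\sigma_k\big)\le16\Lambda c\,\ell^2\,b(u)^4.$$

By (3.6) with $u=x^j$, condition (3.2) holds with

$$w_k=1,\qquad F_j=4\ell\,a(x^j)^2+16\Lambda c\,\ell^2\,b(x^j)^4.$$

By (3.8), $c\,b(x^k)^4\le(\ell/\omega)\gamma_kb(x^k)^2$. Hence (3.7) gives $E\le256\Lambda\ell^4\delta^2/\omega^2$.

*Case 2.* Here $P_{1,k}=P_{C_1}$, so $a(x^j)=0$ for $j\ge2$. The sequence $(x^k)_{k\ge2}$ satisfies (3.2) with $w_k=\gamma_k$ and $F_j=4\ell\,b(x^j)^2$. By (3.7), $E\le64\ell^2\delta^2/\omega$.

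Restoring $x^1$ adds at most one jump, and only if $\lambda\le2\delta\|B\|$. It thus adds at most $4\delta^2\|B\|_{HS}^2/\lambda^2$ to the count.

*Case 3.* Condition (3.2) holds with $w_k=1$ and $F_j=4\ell\big(a(x^j)^2+\Lambda c\,b(x^j)^2\big)$. If $\gamma_k=0$, then $g_k=0$ and $b(x^k)=0$ by (3.8). Hence (3.7) gives $E\le64\Lambda\ell^2\delta^2/\omega$.

In all three cases, Lemma 3.2 gives (3.12), since $32+4+324\cdot256<10^5$. ∎

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1(b). For every unit vector $v$,*

$$\mathcal N_\lambda(\langle x^k,v\rangle)\le\Theta\delta^2/\lambda^2.$$

*If $\dim H_1=n$, then $x^k$ converges in norm to a solution and*

$$\mathcal N_\lambda(x^k)\le\Theta n\delta^2/\lambda^2.$$

*In that case, for every $p>2$ and all $k_1<k_2<\cdots$,*

$$\sum_i\|x^{k_{i+1}}-x^{k_i}\|^p\le(\Theta n\delta^2)^{p/2}\sum_{j\ge1}j^{-p/2}.$$

*Proof.* Take $B=\langle\cdot,v\rangle$ and $B=I$. By the second bound, the $j$-th largest of any finite collection of these increments has norm at most $(\Theta n\delta^2/j)^{1/2}$. ∎

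**Remark 1.** In dimension $n$, among any $\lfloor\Theta n\delta^2/\lambda^2\rfloor+1$ non-overlapping finite time intervals, there is one on which the orbit has diameter less than $\lambda$. This is a metastability estimate in which the number of intervals is linear in $n$.

**Remark 2.** Cases 2 and 3 use (3.1) only through (3.10) and the fact that $\gamma_k>0$ when $g_k\ne0$. So (3.12) also holds in the following situations.

- The step is a constant $\gamma\in(0,1/\|A\|^2]$. Then $\Lambda=1$.
- The original rule with $\varepsilon_k=0$ is capped at any fixed $\bar\gamma>0$. The nonzero steps then lie between $\min\{\bar\gamma,\underline\rho/(2\|A\|^2)\}$ and $\bar\gamma$.
- All $Q_j$ equal $H_2$, so that the scheme is the dynamic string-averaging projection method under (s). Then $\Lambda=1$.

## 4. Examples

The first example shows that the order $n\delta^2/\lambda^2$ cannot be improved. It has $N=M=\ell=\omega=1$, so the two rules coincide and $\Theta$ is an absolute constant. The path through successive quarter circles is borrowed from Hundal [21]. We shrink it and close it into a loop that the method traverses many times.

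**Theorem 4.1.** *Let $n\ge3$ and $0<\lambda\le1/2$. Let $C_1=\mathbb R^n$ and $Ax=(x,0)\in\mathbb R^{n+1}$. There are a polyhedral cone $Q_1$ and a point $x^1$ with $\delta\le\sqrt2$ such that the scheme with $\rho_k\equiv2$ and $\varepsilon_k\equiv0$ satisfies*

$$\mathcal N_\lambda(x^k)\ge\frac{n-2}{8\lambda^2}.$$

*The same holds for some constant parameters $\rho_k\equiv\rho<2$ and $\varepsilon_k\equiv\varepsilon>0$.*

*Proof.* In $\mathbb R^{n-1}$, join the basis vectors $e_1,\dots,e_{n-1}$ successively by quarter circles. Divide each into $L$ arcs of angle $\theta=\pi/(2L)$. Let $v_0,\dots,v_J$, with $J=(n-2)L$, be the division points, and put $y_i=(\cos\theta)^iv_i$. Take $L$ so large that $(\cos\theta)^J>3/4$.

If $v_i=\cos s\,e_j+\sin s\,e_{j+1}$ with $0<s\le\pi/2$, then $y_{i-1}-y_i$ is a positive multiple of $\sin s\,e_j-\cos s\,e_{j+1}$. Hence $\langle y_{i-1}-y_i,y_m\rangle\le0$ for $m\ge i$, with equality for $m=i$.

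Put $\alpha=2\lambda$ and $\kappa=1/(1+\alpha^2)$. In $\mathbb R^n$ define

$$z_i=(1,\alpha y_i)\ \ (0\le i\le J),\qquad z_{J+1}=\kappa z_0,\qquad d_i=z_{i-1}-z_i\ne0.$$

Using also $y_J\perp y_0$, we have

$$\langle d_i,z_i\rangle=0\ \ (1\le i\le J+1),\qquad\langle d_i,z_{m-1}\rangle\le0\ \ (i<m\le J+1).\tag{4.1}$$

For numbers $t_i\in(0,1)$ to be chosen, put

$$h_i=\sqrt{t_i(1-t_i)}\,\|d_i\|,\qquad r_i=(t_id_i,-h_i),\qquad p_i=Az_{i-1}-r_i.$$

Then $\|r_i\|^2=t_i\|d_i\|^2$ and $\langle r_i,p_i\rangle=0$. Fix $t_1,\dots,t_{m-1}$. For $i<m$, (4.1) gives, as $t_m\to0$,

$$\langle r_i,p_m\rangle\le O(t_m)-h_ih_m,\qquad\langle r_m,p_i\rangle=O(t_m)-h_ih_m.$$

Since $h_m$ has order $\sqrt{t_m}$, we can choose $t_1,t_2,\dots$ successively so that all these inner products are negative.

Let $Q_1$ be the convex cone generated by $p_1,\dots,p_{J+1}$. Then $\langle r_i,y-p_i\rangle\le0$ for $y\in Q_1$, so $P_{Q_1}Az_{i-1}=p_i$. At the point $z_{i-1}$ the scheme computes

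$$g=t_id_i,\qquad q=t_i\|d_i\|^2/2,\qquad\gamma=1/t_i.$$

It therefore maps $z_{i-1}$ to $z_i$.

The iteration map is positively homogeneous. The orbit of $x^1=z_0$ thus consists of the loops $\kappa^jz_0,\dots,\kappa^jz_J$ for $j=0,1,\dots$. Since $0\in\Gamma$, we have $\delta\le\|z_0\|\le\sqrt2$.

In loop $j$, each of the $n-2$ quarter circles gives a displacement greater than $\frac34\sqrt2\,\kappa^j\alpha>\kappa^j\alpha$. For $0\le j\le1/(2\alpha^2)$ we have $\kappa^j\ge1-j\alpha^2\ge1/2$. This gives at least $(n-2)/(8\lambda^2)$ jumps of size strictly greater than $\lambda$.

Only finitely many iterations are involved, and $g\ne0$ at each of them. The last assertion follows by continuity in $(\rho,\varepsilon)$. ∎

Letting $\lambda\to0$ shows that the sums in Corollary 3.1 admit no uniform bound for any $p<2$, already in $\mathbb R^3$. The case $p=1$ is the length of the orbit.

The second example shows that case 1 of Theorem 3.1(b) fails for the original rule, and that case 2 does not extend to $N=2$.

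**Theorem 4.2.** *Let $H_1=H_2=\mathbb R^2\times\mathbb R$, $A(z,t)=(z,0)$, $N=2$, $M=3$, and*

$$P_{1,k}=P_{C_2}P_{C_1},\qquad P_{2,k}=\tfrac12P_{Q_1}+\tfrac12P_{Q_3}P_{Q_2}.$$

*Use the original rule, with either $\varepsilon_k\equiv1$ or $\varepsilon_k\equiv0$. For every positive integer $\nu$, there are closed convex cones $C_i,Q_j$, a point $x^1$ with $\delta\le1$, and parameters $\rho_k\in[0.5,\,1.9]$ such that $\mathcal N_{1/2}(x^k)\ge\nu$.*

*Proof.* Use polar coordinates $(r,\theta)$ in $\mathbb R^2$, with moving frame $e_r,e_\theta$. For $\mu\in\mathbb R$, the function $re^{\mu\theta}$ is convex on the sector $U=\{r>0,\ |\theta|<3/2\}$, because its Hessian is $r^{-1}(1+\mu^2)e^{\mu\theta}\,e_\theta\otimes e_\theta$.

Let $\psi_\mu$ be the supremum of $0$ and of the tangent linear functions of $re^{\mu\theta}$ at points of $U$. This is a finite, convex, positively homogeneous extension to $\mathbb R^2$. On $U$ put

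$$G_\mu=\psi_\mu\nabla\psi_\mu=re^{2\mu\theta}(e_r+\mu e_\theta).$$

Let $K(\mu,s)$ be the epigraph of $s\psi_\mu$, which is a closed convex cone. The projection of $(z,0)$ onto it is $(z',s\psi_\mu(z'))$, where $z'$ minimizes $\|z'-z\|^2+s^2\psi_\mu(z')^2$. In particular $\|z'-z\|\le s\psi_\mu(z)$. For $z\in U$ and small $s$, it follows that $z-z'=s^2G_\mu(z')$. Thus, as $s\to0$,

$$(I-P_{K(\mu,s)})(z,0)=\Big(s^2\big(G_\mu(z)+o(1)\big),\ -s\big(\psi_\mu(z)+o(1)\big)\Big),\tag{4.2}$$

uniformly on compact subsets of $U$.

Put $L=90\nu$ and let $\kappa>0$ be small. Define

$$(\mu,h)=\big(2L,\ \kappa^{10}/8\big)\ \text{ if }\varepsilon_k\equiv1,\qquad(\mu,h)=\Big(0,\ \frac{\kappa^2}{2(1+L^2)}\Big)\ \text{ if }\varepsilon_k\equiv0,$$

and take

$$C_1=K(L,\sqrt h),\qquad Q_1=K(\mu,\kappa^3),\qquad Q_2=K(-L,\kappa^2),\qquad C_2=Q_3=\mathbb R^2\times\{0\}.$$

At a point $(z,0)$, (4.2) gives

$$q=\tfrac14\kappa^6\big(\psi_\mu(z)^2+o(1)\big),\qquad g=\Big(\tfrac12\kappa^4\big(G_{-L}(z)+o(1)\big),\,0\Big).$$

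Substitute these in (3.1), and apply (4.2) once more for $C_1$. The next iterate is $(z^+,0)$, where

$$z^+-z=-h\,re^{2L\theta}\big[(e_r+Le_\theta)+\chi\,(e_r-Le_\theta)\big]+o(h).$$

Here $\chi=\rho_kr^2$ if $\varepsilon_k\equiv1$, and $\chi=\rho_k$ if $\varepsilon_k\equiv0$. The increments of the polar coordinates are therefore

$$\Delta\theta=hLe^{2L\theta}(\chi-1)+o(h),\qquad\Delta\log r=-he^{2L\theta}(1+\chi)+o(h).$$

These expansions hold as $\kappa\to0$, uniformly for $0.9\le r\le1$, $|\theta|\le5/4$ and $\rho_k\in[0.5,1.9]$.

In this region, either value $\chi=1/2$ or $\chi=3/2$ can be obtained with some $\rho_k\in[0.5,1.9]$. Fix $\kappa$ so small that, for both values and throughout the region, $\Delta\theta$ has the sign of $\chi-1$, is bounded away from zero, and satisfies

$$|\Delta\theta|\le\tfrac14,\qquad0\le-\Delta\log r\le\frac6L|\Delta\theta|.$$

Start at $r=1$, $\theta=0$. Since $0\in\Gamma$, we have $\delta\le1$. Use $\chi=3/2$ until $\theta\ge1$, then $\chi=1/2$ until $\theta\le0$, and continue alternately.

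The angle stays in $[-1/4,5/4]$. Each passage changes it by at most $3/2$, and so decreases $\log r$ by at most $9/L$. During the first $\nu$ passages we thus have $r\ge e^{-0.1}>0.9$, and the orbit remains in the region. Each passage moves the point by at least $0.9\sin1>1/2$. After these passages, put $\rho_k=1$. ∎

## 5. Conclusion

We strengthened the convergence theorem for self-adaptive string averaging to a bound on the total number of jumps that is uniform over all convex sets. The bound holds for the modified regularized step without further restrictions, and for the original step in the cases described in Section 3. Its order $n\delta^2/\lambda^2$ is attained for $N=M=1$, and the original step admits no such bound in general.

The bound counts the jumps but does not say when they occur, so it is not a rate of convergence. We have not settled the exponent $p=2$ in Corollary 3.1, nor treated the half-space relaxation of [1].

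## References

[1] The source paper, on string-averaged algorithmic schemes with a self-adaptive step size for the MSSFP: Algorithmic scheme 1 and Theorem 3.1.

[2] Censor, Y., Elfving, T. (1994), A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8, 221–239.

[3] Censor, Y., Elfving, T., Kopf, N., Bortfeld, T. (2005), The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems* 21, 2071–2084.

[4] Byrne, C. (2002), Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* 18, 441–453.

[5] López, G., Martín-Márquez, V., Wang, F., Xu, H.-K. (2012), Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems* 28, 085004.

[6] Censor, Y., Elfving, T., Herman, G. T. (2001), Averaging strings of sequential iterations for convex feasibility problems, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 101–113.

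[7] Censor, Y., Zaslavski, A. J., Convergence and perturbation resilience of dynamic string-averaging projection methods, arXiv:1206.0129.

[8] Brooke, M., Censor, Y., Gibali, A., Dynamic string-averaging CQ-methods for the split feasibility problem with percentage violation constraints arising in radiation therapy treatment planning, arXiv:1911.12041.

[9] Cegielski, A., Reich, S., Zalas, R. (2020), Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, *Optimization* 69, 605–636.

[10] Bargetz, C., Kolobov, V. I., Reich, S., Zalas, R. (2019), Linear convergence rates for extrapolated fixed point algorithms, *Optimization* 68, 163–195.

[11] Borwein, J. M., Li, G., Yao, L. (2014), Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM J. Optim.* 24, 498–527.

[12] Error bound for convex inequality systems via error-bound residual functions (2026), arXiv:2612.36997.

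[13] Böhm, A., Daniilidis, A. (2022), Ubiquitous algorithms in convex optimization generate self-contracted sequences, *J. Convex Anal.* 29.

[14] Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A. (2015), Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25, 1211–1239.

[15] Kohlenbach, U., Leuştean, L., Nicolae, A. (2018), Quantitative results on Fejér monotone sequences, *Commun. Contemp. Math.* 20, 1750015.

[16] Kohlenbach, U., Safarik, P. (2014), Fluctuations, effective learnability and metastability in analysis, *Ann. Pure Appl. Logic* 165, 266–304.

[17] Jones, R. L., Kaufman, R., Rosenblatt, J. M., Wierdl, M. (1998), Oscillation in ergodic theory, *Ergodic Theory Dynam. Systems* 18, 889–935.

[18] Bauschke, H. H., Combettes, P. L. (2017), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer.

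[19] Bombieri, E. (1971), A note on the large sieve, *Acta Arith.* 18, 401–404.

[20] Cegielski, A., Censor, Y. (2012), Extrapolation and local acceleration of an iterative process for common fixed point problems, *J. Math. Anal. Appl.* 394, 809–818.

[21] Hundal, H. S. (2004), An alternating projection that does not converge in norm, *Nonlinear Anal.* 57, 35–61.
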